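# Robust Koopman Tubes as Ensemble Controllers: Exact Certification Conditions on Compact Invariant Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Koopman model predictive control (MPC) guarantees constraints through an invariant tube of a lifted model. Existing guarantees assume that a suitable tube has been found. This paper determines when any choice of observables and feedback provides one. The plants are Lipschitz and evolve on a compact invariant domain. The models are affine in the lifted state, their matrices may depend on the input and the disturbance, and their convex error set has a positive margin. Over this class, tubes are shown to be equivalent, up to an arbitrarily small error, to robustly invariant families of probability distributions driven by one common input.

Suppose that the plant is injective in the state and that constraints are checked only at those points of the tube that are lifts of states. Then a certificate exists if and only if the initial states lie in an admissible robust control invariant set that can be robustly reached from the whole domain in bounded time. The tube can be taken convex, and open-loop stability is not needed.

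The customary linear read-out is strictly weaker. It loses nothing for uniformly convergent plants, but it never yields arbitrarily thin state and input tubes at a smooth, exponentially unstable interior equilibrium. The gap is computed exactly for an overdamped pendulum.

## 1. Introduction

Hard constraints are a main reason for using MPC, and tubes are a standard way to keep them satisfied when the prediction model is uncertain [1]. For nonlinear plants known through data, Koopman methods supply a convenient model: the state is mapped to a vector of observables, which is propagated linearly [2].

Zhang, Pan, Scattolini, Yu and Xu [3] combined the two ideas. Their controller, r-KMPC, encloses the error of a linear lifted model in a convex set, computes a tube in the lifted space, and maps it back through a linear read-out. Their guarantees assume, among other things, that the lifted model is stabilizable and that the tightened constraints are nonempty. They expect suitable observables and data to secure the latter, and they leave bilinear and switched models [4] to later work.

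Exact linear embeddings are now known to exist only for a narrow class of controlled plants [5,6], and attention has moved to bilinear models. De Jong and Lazar [7] construct tubes for such models in the lifted space. Higuchi and Sato [8,9] instead reproject at every step, because predictions leave the set of lifted states. In a related line, Balim et al. [10] represent state sets as preimages of lifted sets, and Aspeel and Ozay [11] compare lifted models through a simulation preorder.

These designs are sound for a given model, but they do not say when a suitable model exists. Some obstacles are known: lifting can create unstable uncontrollable modes [12], and multiple limit sets obstruct exact linear immersions [13]. To my knowledge, no necessary and sufficient condition has been published that allows all dictionaries, input-dependent matrices and arbitrary feedback.

This paper gives such conditions for Lipschitz plants on compact invariant domains, with convex error sets that have a positive margin. There are three contributions.

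1. Robust control of the best lifted model is equivalent to robust control of an *ensemble*, that is, a distribution of copies of the plant that all receive the same input (Theorem 1). One explicit family of models certifies everything that any model in the class can certify.
2. If the tube is read through its preimage and the plant is injective in the state, the ensemble problem has an exact solution in terms of the plant alone (Theorem 2). The initial states must lie in an admissible robust control invariant set that is robustly reachable from the whole domain in bounded time. Convex tubes then suffice, even for unstable plants.
3. The linear read-out is lossless for uniformly convergent plants. At a smooth, exponentially unstable interior equilibrium, it has a positive floor on the joint state and input radius, independent of the model (Theorems 3 and 4).

The necessary conditions apply in particular to linear, bilinear and switched models. The constructions use matrices that depend on the input and the disturbance, and their dimension can be very large.

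Several ingredients are classical. Steering a distribution by a common input is a case of Liouville control [14]. The model in Theorem 1 is a continuous version of Ulam's discretization [15], damped as in PageRank [16]. Reading lifted sets through their preimages is taken from [10]. Theorem 3 is a closed-loop counterpart of approximation theorems for fading-memory systems [17,18].

Section 2 sets up the problem and Section 3 proves the main results. Section 4 contains two examples, and Section 5 concludes. The Appendix extends the sufficiency part of Theorem 2 to domains that are not invariant.

**Notation.** The Euclidean norm is $\|\cdot\|$, the unit ball of the $\ell^1$ norm is $\mathbb B_1$, and $\oplus$ is the Minkowski sum. We write $\mathcal A\Subset\mathcal Y$ if the closure of $\mathcal A$ is a compact subset of $\mathcal Y$. The point mass at $x$ is $\delta_x$.

## 2. Control problem and preliminaries

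### 2.1 Control problem

The plant is
$$x^+=f(x,u,d),\qquad x\in\mathcal X,\quad u\in\mathcal U,\quad d\in\mathcal D, \tag{1}$$
where $\mathcal X\subset\mathbb R^n$, $\mathcal U\subset\mathbb R^m$ and $\mathcal D\subset\mathbb R^{n_d}$ are nonempty and compact. The state is measured, and $u$ is chosen before the disturbance $d$ is known. For $a=(u,d)$, write $f_a=f(\cdot,u,d)$.

**Assumption 1.** The map $f$ is continuous, takes values in $\mathcal X$, and is Lipschitz in $x$ with a constant $L\ge1$ independent of $(u,d)$.

This assumption is in force everywhere except in the Appendix. Fix $\Theta>0$ that bounds both the diameter of $\mathcal X$ and $\max_{x\in\mathcal X}\|x\|$.

The set $\mathcal X\times\mathcal U$ is the modeling domain. The constraints are given separately by a *specification* $(\mathcal X_0,\mathcal Y)$, where $\mathcal X_0\subseteq\mathcal X$ is nonempty and $\mathcal Y\subseteq\mathbb R^{n+m}$ is open. The objective is to keep $(x_k,u_k)\in\mathcal Y$ for all $k$ whenever $x_0\in\mathcal X_0$.

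For $\eta>0$, denote the set of perturbed successors by
$$F_\eta(x,u)=\{x'\in\mathcal X:\ \|x'-f(x,u,d)\|\le\eta\ \text{ for some } d\in\mathcal D\}.$$

**Definition 1 (Robust feasibility and recoverability).** The specification is *robustly feasible* if there are $\eta>0$, a set $\Omega_0$ with $\mathcal X_0\subseteq\Omega_0\subseteq\mathcal X$, and a feedback $\alpha:\Omega_0\to\mathcal U$ such that
$$\{(x,\alpha(x)):x\in\Omega_0\}\Subset\mathcal Y,\qquad F_\eta(x,\alpha(x))\subseteq\Omega_0\quad\forall x\in\Omega_0. \tag{2}$$
It is *recoverable* if these can be chosen together with sets $\Omega_1,\dots,\Omega_T\subseteq\mathcal X$, where $T\ge1$ and $\Omega_T=\mathcal X$, such that
$$\forall j\ge1\ \ \forall x\in\Omega_j\ \ \exists u\in\mathcal U:\qquad F_\eta(x,u)\subseteq\Omega_{j-1}. \tag{3}$$

Robust feasibility describes what unrestricted nonlinear state feedback can achieve with some margin. Recoverability adds that $\Omega_0$ can be reached from every state within $T$ steps. The constraints may be violated on the way.

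### 2.2 Koopman models and tubes

**Definition 2 (Koopman model).** A Koopman model consists of a continuous map $\Psi:\mathcal X\to\mathbb R^N$ and an uncertain system
$$s^+=A(a)s+b(a)+w,\qquad w\in\mathcal W,\quad a=(u,d), \tag{4}$$
where $\mathcal W$ is compact and convex. It must be valid with a margin: for some $\gamma>0$,
$$\Psi(f_a(x))-A(a)\Psi(x)-b(a)+w'\in\mathcal W \tag{5}$$
for all $x\in\mathcal X$, $a\in\mathcal U\times\mathcal D$ and $\|w'\|\le\gamma$.

The dimension $N$ and the dependence on $a$ are unrestricted. Linear models have constant $A$ and linear $b$, bilinear models are affine in $u$, and switched models use finitely many matrices. A disturbance may also be absorbed into $\mathcal W$. Inflating a valid error set that has the origin in its interior, as in Algorithm 2 of [3], produces a margin.

**Definition 3 (Tube and certificate).** A *tube* is a set $\mathcal S\subseteq\mathbb R^N$ with an arbitrary map $\pi:\mathcal S\to\mathcal U$ such that
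$$A(\pi(s),d)s+b(\pi(s),d)+w\in\mathcal S\qquad\forall s\in\mathcal S,\ d\in\mathcal D,\ w\in\mathcal W. \tag{6}$$
A tube with $\Psi(\mathcal X_0)\subseteq\mathcal S$ certifies the specification

- *by projection* if there are a matrix $C$ and a compact convex set $\mathcal V\supseteq\{x-C\Psi(x):x\in\mathcal X\}$ with
$$\{(Cs+v,\pi(s)):s\in\mathcal S,\ v\in\mathcal V\}\Subset\mathcal Y; \tag{7}$$
- *by slicing* if
$$\{(x,\pi(\Psi(x))):x\in\mathcal X,\ \Psi(x)\in\mathcal S\}\Subset\mathcal Y. \tag{8}$$

Condition (7) implies (8). Under (8), the feedback $u=\pi(\Psi(x))$ meets the objective, because (5) and (6) keep $\Psi(x_k)$ in $\mathcal S$.

**Remark 1.** The feasible set of any MPC scheme that is recursively feasible for all errors in (4) is a tube, with $\pi$ the MPC law. This includes r-KMPC, whose constraint tightening is of the projection type. Controllers with memory add nothing: take all lifted states that can occur, and assign to each the input used after one history leading to it. Reprojected predictors and state-dependent error bounds [8,9] lie outside Definition 2.

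### 2.3 Ensembles

An *ensemble* is a Borel probability measure $\mu$ on $\mathcal X$. Let $\mathcal P$ be the set of ensembles. Write $\bar\mu=\int x\,d\mu$ and $\Psi[\mu]=\int\Psi\,d\mu$, and let $f_a\mu$ be the image of $\mu$ under $f_a$. For a signed measure $\sigma$, put
$$\|\sigma\|_*=\sup\Big\{\int\phi\,d\sigma:\ \phi\text{ is 1-Lipschitz and }|\phi|\le\Theta\Big\}.$$
On $\mathcal P$, this norm induces the Kantorovich–Rubinstein distance, which metrizes weak convergence and makes $\mathcal P$ compact [19, Ch. 6]. The definition gives, for $\mu,\nu\in\mathcal P$ and $y\in\mathcal X$,
$$\|\mu-\nu\|_*\le\Theta,\qquad \|f_a\mu-f_a\nu\|_*\le L\|\mu-\nu\|_*,\qquad \|\mu-\delta_y\|_*=\int\|x-y\|\,d\mu. \tag{9}$$
In particular, the distance from $\mu$ to a fixed point mass is linear in $\mu$.

**Definition 4 (Invariant family).** A set $\mathcal R\subseteq\mathcal P$ with a map $\kappa:\mathcal R\to\mathcal U$ is *$\eta$-invariant* if, for all $\mu\in\mathcal R$ and $d\in\mathcal D$, it contains every $\nu\in\mathcal P$ with
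$$\|\nu-f_{(\kappa(\mu),d)}\mu\|_*\le\eta.$$

The controller sees the whole ensemble but must apply one input to all of it. A perturbation of size $\eta$ can split a point mass into two nearby ones, or move a small amount of mass anywhere. An $\eta$-invariant family is also $\eta'$-invariant for $0<\eta'\le\eta$.

## 3. Certification with Koopman tubes

Tubes are first identified with invariant families of ensembles. This identification is then applied to sliced tubes and to projected tubes.

### 3.1 A universal Koopman model

**Theorem 1 (Ensemble equivalence).** *Under Assumption 1, the following hold.*

*(a) For every Koopman model there is $\eta>0$ such that, for each of its tubes $(\mathcal S,\pi)$, the family*
$$\mathcal R=\{\mu\in\mathcal P:\Psi[\mu]\in\mathcal S\},\qquad\kappa(\mu)=\pi(\Psi[\mu])$$
*is $\eta$-invariant.*

*(b) For every $\eta>0$ there are a Koopman model $\mathsf M_\eta$ and a linear map $\iota$ from its lifted space to signed measures, with $\|\iota\Psi(x)-\delta_x\|_*\le\eta$ on $\mathcal X$. For every $\eta$-invariant family $(\mathcal R,\kappa)$, this model has a bounded tube $(\mathcal S,\pi)$ such that:*

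- *$\Psi[\mu]\in\mathcal S$ for all $\mu\in\mathcal R$;*
- *for each $s\in\mathcal S$, some $\mu\in\mathcal R$ satisfies $\|\iota s-\mu\|_*\le\eta$ and $\pi(s)=\kappa(\mu)$;*
- *$\mathcal S$ is compact and convex if $\mathcal R$ is closed and convex.*

**Proof.** (a) The map $\mu\mapsto\Psi[\mu]$ is uniformly continuous on $\mathcal P$. Choose $\eta$ so that ensembles at distance at most $\eta$ have images at distance at most $\gamma$.

Let $\mu\in\mathcal R$, $a=(\kappa(\mu),d)$ and $\|\nu-f_a\mu\|_*\le\eta$. With $w'=\Psi[\nu]-\Psi[f_a\mu]$,
$$\Psi[\nu]-A(a)\Psi[\mu]-b(a)=\int\big(\Psi(f_a(x))-A(a)\Psi(x)-b(a)+w'\big)\,d\mu .$$
The integrand lies in $\mathcal W$ by (5). So does the integral, since $\mathcal W$ is compact and convex. By (6), $\Psi[\nu]\in\mathcal S$.

(b) *Step 1: the model.* Let $\epsilon=\min\{1/2,\eta/(2\Theta)\}$. For a mesh size $h>0$, to be fixed in Step 2, choose $c_1,\dots,c_N\in\mathcal X$ whose open $h$-balls cover $\mathcal X$. Set
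$$\psi_i(x)=\frac{\max\{0,h-\|x-c_i\|\}}{\sum_j\max\{0,h-\|x-c_j\|\}},\qquad\iota s=\sum_is_i\delta_{c_i}.$$
Then $\Psi=(\psi_1,\dots,\psi_N)$ takes values in the probability simplex $\Delta$, and $\|\iota\Psi(x)-\delta_x\|_*\le h$.

Let $P_a$ be the column-stochastic matrix with columns $\Psi(f_a(c_i))$. It satisfies
$$\|\iota P_ap-f_a(\iota p)\|_*\le h\qquad\forall p\in\Delta. \tag{10}$$
The set
$$\mathcal E=\{p-q:\ p,q\in\Delta,\ \|\iota(p-q)\|_*\le(L+2)h\}$$
is compact and convex and contains $0$. Define
$$A(a)=(1-\epsilon)P_a,\qquad b(a)=0,\qquad\mathcal W=\epsilon\Delta\oplus\mathcal E\oplus h\mathbb B_1. \tag{11}$$
By (9) and (10), the vector $e=\Psi(f_a(x))-P_a\Psi(x)$ belongs to $\mathcal E$. The residual of (11) is $\epsilon\Psi(f_a(x))+(1-\epsilon)e$, which lies in $\epsilon\Delta\oplus\mathcal E$. Hence (5) holds with $\gamma=h/\sqrt N$.

*Step 2: the accumulated error.* For $p,q\in\Delta$, (9) and (10) give
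$$\|\iota P_a(p-q)\|_*\le L\|\iota(p-q)\|_*+2h.$$
By induction, any product $Q$ of $j$ matrices $P_a$ satisfies
$$\|\iota Qe\|_*\le\min\{\Theta,(L+2)^{j+1}h\}\qquad\forall e\in\mathcal E.$$
Since $Q$ is stochastic, also $\|\iota Qw\|_*\le\Theta h$ for $w\in h\mathbb B_1$.

Let $\mathcal Z$ be the closed convex hull of all finite sums
$$\sum_{j=0}^{k}(1-\epsilon)^jP_{a_1}\cdots P_{a_j}w_j,\qquad w_j\in\mathcal E\oplus h\mathbb B_1.$$
This set contains $0$, is bounded in $\ell^1$ by $(2+h)/\epsilon$, and satisfies
$$A(a)\mathcal Z\oplus\mathcal E\oplus h\mathbb B_1\subseteq\mathcal Z\qquad\forall a. \tag{12}$$
Moreover,
$$\sup_{z\in\mathcal Z}\|\iota z\|_*\le\sum_{j\ge0}(1-\epsilon)^j\big(\min\{\Theta,(L+2)^{j+1}h\}+\Theta h\big).$$
For fixed $\epsilon$, the right side tends to zero with $h$ by dominated convergence. Fix $h$ so that it is at most $\eta/2$ and $(L+1)h\le\eta/2$. This defines $\mathsf M_\eta$.

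*Step 3: the tube.* Put
$$\mathcal S_0=\{p\in\Delta:\|\iota p-\mu\|_*\le h\text{ for some }\mu\in\mathcal R\},\qquad\mathcal S=\mathcal S_0\oplus\mathcal Z.$$
For each $s\in\mathcal S$, select a decomposition $s=p+z$ and a corresponding $\mu$, and let $\pi(s)=\kappa(\mu)$. Then $\|\iota s-\mu\|_*\le h+\eta/2\le\eta$.

Let $a=(\pi(s),d)$. By (11) and (12), each successor of $s$ has the form $p^++z^+$, where $z^+\in\mathcal Z$ and $p^+=(1-\epsilon)P_ap+\epsilon q$ for some $q\in\Delta$. Thus $p^+\in\Delta$ and
$$\|\iota p^+-f_a\mu\|_*\le\epsilon\Theta+h+Lh\le\eta .$$
Therefore $\iota p^+\in\mathcal R$ and $p^+\in\mathcal S_0$, which proves (6).

Finally, $\|\iota\Psi[\mu]-\mu\|_*\le h$, so $\Psi[\mu]\in\mathcal S_0\subseteq\mathcal S$ for $\mu\in\mathcal R$. If $\mathcal R$ is closed and convex, then $\mathcal S_0$ and $\mathcal S$ are compact and convex. $\square$

**Corollary 1 (Projection controls the mean).** *Under Assumption 1, some Koopman tube certifies $(\mathcal X_0,\mathcal Y)$ by projection if and only if, for some $\eta>0$, there is an $\eta$-invariant family $(\mathcal R,\kappa)$ that contains $\delta_x$ for all $x\in\mathcal X_0$ and satisfies*
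$$\{(\bar\mu,\kappa(\mu)):\mu\in\mathcal R\}\Subset\mathcal Y.$$

**Proof.** For necessity, use Theorem 1(a) and $\bar\mu-C\Psi[\mu]\in\mathcal V$.

For sufficiency, use Theorem 1(b) with $\eta'\le\eta$. Take $Cs=\sum_is_ic_i$, and let $\mathcal V$ be the ball of radius $\eta'$. Every pair in (7) is then within $2\eta'$ of some $(\bar\mu,\kappa(\mu))$, so (7) holds for small $\eta'$. $\square$

**Remark 2.** The model $\mathsf M_\eta$ does not depend on the specification. Its matrices can also be simplified. Suppose that $(A'(a)-A(a))s\in\frac h4\mathbb B_1$ for all $a$ and all $s\in\Delta\oplus\mathcal Z$. Replacing $A$ by $A'$ and $h\mathbb B_1$ by $\frac h2\mathbb B_1$ in (11) preserves (5) and all the tubes above. Since $A$ is continuous, $A'$ can be polynomial in $a$, or can switch among finitely many matrices computed from finitely many samples of $f$.

If $\mathcal D=\{0\}$ and $\mathcal U$ is a finite affinely independent set, then $\mathsf M_\eta$ is an ordinary bilinear model with additive error.

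### 3.2 Exact conditions for sliced tubes

A sliced tube only has to exclude point masses at inadmissible states. Under an injective plant, a spread ensemble cannot collapse to a point abruptly, so the controller has time to react. The next lemma makes this precise.

**Lemma 1 (Gradual concentration).** *Let $\mathcal Q\subseteq\mathcal X$ be closed, and suppose that each of its points has at most one preimage under each $f_a$. For every $\beta>0$ there is $\beta'\in(0,\beta]$ such that, for all $a$, $\mu\in\mathcal P$ and $y'\in\mathcal Q$,*
$$\|f_a\mu-\delta_{y'}\|_*\le2\beta'\quad\Longrightarrow\quad\min_{y\in\mathcal X}\|\mu-\delta_y\|_*<\beta .$$

**Proof.** There is $t>0$ such that all the sets
$$H=\{x\in\mathcal X:\|f_a(x)-y'\|\le t\},\qquad a\in\mathcal U\times\mathcal D,\ y'\in\mathcal Q,$$
have diameter at most $\beta/2$. Otherwise compactness would give two distinct points with the same image in $\mathcal Q$.

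By (9) and Markov's inequality, $\mu(H)\ge1-2\beta'/t$. For small $\beta'$, the set $H$ is therefore nonempty, and any $y\in H$ satisfies $\|\mu-\delta_y\|_*\le\beta/2+2\Theta\beta'/t<\beta$. $\square$

**Theorem 2 (Exact certification condition).** *Under Assumption 1, consider the following statements.*

*(a) Some tube of some Koopman model certifies $(\mathcal X_0,\mathcal Y)$ by slicing.*

*(b) The specification $(\mathcal X_0,\mathcal Y)$ is recoverable.*

*(c) For all sufficiently small $\eta'>0$, the model $\mathsf M_{\eta'}$ has a compact convex tube that certifies $(\mathcal X_0,\mathcal Y)$ by slicing.*

*Then (c) implies (a), and (a) implies (b). If every $f_a$ is injective, the three statements are equivalent.*

**Proof.** That (c) implies (a) is immediate.

*(a) implies (b).* Let $(\mathcal R,\kappa)$ be the family of Theorem 1(a), and choose $\eta$ so that it is $2\eta$-invariant. Take an integer $T\ge\Theta/\eta$ and define
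$$\Omega_j=\Big\{x\in\mathcal X:\ \tfrac jT\delta_y+\big(1-\tfrac jT\big)\delta_x\in\mathcal R\ \text{ for some }y\in\mathcal X\Big\},\qquad j=0,\dots,T.$$
Then $\Omega_0=\Psi^{-1}(\mathcal S)$, and (2) holds with $\alpha=\pi\circ\Psi$. Also $\Omega_T=\mathcal X$, because $\delta_y\in\mathcal R$ for $y\in\mathcal X_0$.

Let $x\in\Omega_j$ with $j\ge1$, let $\mu$ be a corresponding mixture, and put $u=\kappa(\mu)$. Suppose that $x'\in\mathcal X$ and $\|x'-f_a(x)\|\le\eta$, where $a=(u,d)$. The ensemble
$$\tfrac{j-1}T\delta_{f_a(y)}+\big(1-\tfrac{j-1}T\big)\delta_{x'}$$
is within $\Theta/T+\eta\le2\eta$ of $f_a\mu$, so it belongs to $\mathcal R$. Thus $x'\in\Omega_{j-1}$, which proves (3).

*(b) implies (c).* The proof has four steps.

*Step 1: recovery times.* Replace $\Omega_0$ by the set of all points of $\mathcal X$ within distance $r$ of one of its points, and give each new point the input of such a neighbor. For small $r>0$, conditions (2) and (3) still hold with half the margin, which is again called $\eta$. Every point of $\mathcal X_0$ is now at distance at least $r$ from $\mathcal X\setminus\Omega_0$.

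Let $\tau(y)=\min\{j:y\in\Omega_j\}$. Using (3), extend $\alpha$ to $\mathcal X$ so that
$$y'\in F_\eta(y,\alpha(y))\quad\Longrightarrow\quad\tau(y')\le\max\{\tau(y)-1,0\}. \tag{13}$$

*Step 2: a convex family.* Let $\beta_{T+1}=\min\{r,\eta/(L+2)\}$, and let $\mathcal Q$ be the closure of $\mathcal X\setminus\Omega_0$. For $j=T,\dots,1$, let $\beta_j$ be the number that Lemma 1 assigns to $\beta_{j+1}$. This is the only use of injectivity. Put $\beta_0=0$ and
$$\mathcal R=\Big\{\mu\in\mathcal P:\ \int\|x-y\|\,d\mu(x)\ge\beta_{\tau(y)}\ \text{ for all }y\in\mathcal X\Big\}. \tag{14}$$
Thus an ensemble must keep a larger distance from states that take longer to recover.

The family is defined by continuous linear inequalities, so it is closed and convex. It contains $\delta_x$ for $x\in\mathcal X_0$, since every $\beta_j$ is at most $r$. For $\mu\in\mathcal R$, choose $y_\mu$ minimizing $\|\mu-\delta_y\|_*$, and put $\kappa(\mu)=\alpha(y_\mu)$.

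*Step 3: the family is $\beta_1$-invariant.* Let $\mu\in\mathcal R$, $a=(\kappa(\mu),d)$ and $\|\nu-f_a\mu\|_*\le\beta_1$. Suppose that $\nu\notin\mathcal R$. Then $\|\nu-\delta_{y'}\|_*<\beta_j$ for some $y'$ with $j=\tau(y')\ge1$. Hence $\|f_a\mu-\delta_{y'}\|_*\le2\beta_j$.

Lemma 1 and (14) now give
$$\beta_{\tau(y_\mu)}\le\|\mu-\delta_{y_\mu}\|_*<\beta_{j+1}.$$
The radii are nondecreasing, so $\tau(y_\mu)\le j$. On the other hand, (9) gives
$$\|y'-f_a(y_\mu)\|\le2\beta_j+L\beta_{j+1}\le\eta .$$
By (13), $\tau(y')\le j-1$, a contradiction.

*Step 4: the slice.* Apply Theorem 1(b) with $\eta'<\beta_1/2$. The resulting tube is compact and convex and contains $\Psi(\mathcal X_0)$.

If $\Psi(x)\in\mathcal S$, the associated $\mu\in\mathcal R$ satisfies $\|\mu-\delta_x\|_*\le2\eta'$. Therefore $\|\mu-\delta_{y_\mu}\|_*\le2\eta'<\beta_1$, and (14) forces $y_\mu\in\Omega_0$. Moreover,
$$\|x-y_\mu\|\le4\eta',\qquad\pi(\Psi(x))=\alpha(y_\mu).$$
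The set in (8) thus lies within $4\eta'$ of the graph in (2), so (8) holds for all small $\eta'$. $\square$

**Remark 3.** Injectivity holds for plants obtained by exact sampling of a Lipschitz differential equation. For such plants and recoverable specifications, propagation in the lifted space without reprojection loses nothing at the level of invariance certificates.

**Remark 4.** The necessity of recoverability needs no injectivity. Suppose that $\mathcal X$ contains a nonempty set of inadmissible states that no input or disturbance can leave. Then no Koopman model on $\mathcal X$ has a certifying tube, even if the real closed loop never approaches that set. Enlarging the modeling domain can therefore destroy feasibility. This is a robust-control analogue of the obstruction in [13].

### 3.3 Analysis of projected tubes

By Corollary 1, a projected tube must control the mean of the ensemble even when the ensemble is widely spread. This costs nothing if the plant prevents spreading. Call the plant *uniformly convergent* if
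$$\lim_{J\to\infty}\ \sup_{a_1,\dots,a_J}\operatorname{diam}\,(f_{a_J}\circ\cdots\circ f_{a_1})(\mathcal X)=0 .$$
Plants that are contractions uniformly in $a$ have this property.

**Theorem 3 (Lossless projection).** *Let Assumption 1 hold, and let the plant be uniformly convergent. Then some Koopman tube certifies $(\mathcal X_0,\mathcal Y)$ by projection if and only if the specification is robustly feasible.*

**Proof.** Necessity follows from Theorem 2, since (7) implies (8).

For sufficiency, take $\eta,\Omega_0,\alpha$ from (2). Choose $\beta>0$ such that $(2L+3)\beta\le\eta$ and the $2\beta$-neighborhood of the graph of $\alpha$ is compactly contained in $\mathcal Y$. Choose $J\ge1$ such that all $J$-step images of $\mathcal X$ have diameter at most $\beta$. Put $\eta'=\beta/(JL^J)$.

Call an ensemble *attainable* if it is obtained from a point mass in finitely many steps, with arbitrary $a$ and a perturbation of size at most $\eta'$ at each step. Over at most $J$ steps, the perturbations accumulate to at most $\beta$. Without them, a point mass remains a point mass, and after $J$ steps any ensemble has support of diameter at most $\beta$. Hence every attainable ensemble is within $2\beta$ of a point mass.

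Let $\mathcal R$ consist of the attainable $\mu$ that are within $2\beta$ of $\delta_y$ for some $y\in\Omega_0$, and put $\kappa(\mu)=\alpha(y)$. An $\eta'$-perturbed successor of $\mu$ is attainable, so it is within $2\beta$ of some $\delta_{y'}$. Then
$$\|y'-f_a(y)\|\le2\beta+\eta'+2L\beta\le\eta,$$
so $y'\in\Omega_0$. Thus $\mathcal R$ is $\eta'$-invariant. Since $\|\bar\mu-y\|\le2\beta$, Corollary 1 applies. $\square$

Without uniform convergence, the controller may still be able to gather stray mass faster than perturbations create it.

**Lemma 2 (Collecting stray mass).** *Let $\mathcal D=\{0\}$. Let $G\subseteq\mathcal X$ be relatively open and let $\mathcal U_0\subseteq\mathcal U$ be nonempty and compact, with $K:=f(\overline G,\mathcal U_0,0)\subseteq G$. Suppose that every state can be steered into $G$ by inputs in $\mathcal U_0$. Then, for each $\epsilon>0$ and all small $\eta>0$, there is an $\eta$-invariant family with inputs in $\mathcal U_0$ such that:*

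- *it contains every ensemble within $\eta$ of some $\delta_x$ with $x\in K$;*
- *each of its members satisfies $\mu(G)\ge1-\epsilon$.*

**Proof.** Take a Lipschitz function $\phi:\mathcal X\to[0,1]$ equal to $0$ on $K$ and to $1$ outside $G$. No input in $\mathcal U_0$ increases $\phi$, because points of $G$ are mapped into $K$.

By compactness, there are $J$ input sequences in $\mathcal U_0$, of a common length $T$, such that each state is sent into $K$ by at least one of them. Averaging over these sequences shows that, for each $\mu$, one of them multiplies $\int\phi\,d\mu$ by at most $1-1/J$.

Apply such a sequence in each block of $T$ steps. Within a block, perturbations add at most $H\eta$ to $\int\phi\,d\mu$, where $H=\operatorname{Lip}(\phi)\sum_{i<T}L^i$. The bound $\int\phi\,d\mu\le JH\eta$ holds for the stated initial ensembles and is preserved from block to block. At all times, therefore,
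$$\mu(\mathcal X\setminus G)\le\int\phi\,d\mu\le(J+1)H\eta .$$
Take the family of all ensembles that can occur, and assign to each the input used after one history leading to it. $\square$

**Theorem 4 (Thin projected tubes).** *Let Assumption 1 hold. Let $0$ be an interior point of $\mathcal X$ in $\mathbb R^n$, and let $0\in\mathcal U$, $0\in\mathcal D$ and $f(0,0,0)=0$. Suppose that $f(\cdot,\cdot,0)$ is $C^2$ near the origin. Put*
$$\Lambda=\partial_xf(0,0,0),\qquad\mathcal Y_\rho=\{(x,u):\|x\|<\rho,\ \|u\|<\rho\}.$$

*(a) If $\Lambda$ has an eigenvalue of modulus greater than one, there is $\rho>0$ such that no tube of any Koopman model certifies $(\{0\},\mathcal Y_\rho)$ by projection.*

*(b) Suppose that $\Lambda$ is Schur stable, $\mathcal D=\{0\}$, and every state can be steered arbitrarily close to $0$ by arbitrarily small inputs. Then, for every $\rho>0$, some Koopman tube certifies $(\{0\},\mathcal Y_\rho)$ by projection.*

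**Proof.** (a) Split $\mathbb R^n=E_1\oplus E_2$ into the spectral subspaces of $\Lambda$ for moduli greater than one and at most one. Choose norms and numbers $\lambda_1>\lambda_2>1$ such that
$$|\Lambda\xi|\ge\lambda_1|\xi|\ \text{ on }E_1,\qquad|\Lambda\xi|\le\lambda_2|\xi|\ \text{ on }E_2 .$$
Write $x=x^1+x^2$ and $|x|=\max\{|x^1|,|x^2|\}$.

The remainder $g(x,u)=f(x,u,0)-\Lambda x$ is $O(\|u\|+|x|^2)$. For some $r>0$, it is Lipschitz in $x$ with constant $(\lambda_1-\lambda_2)/2$ on $|x|\le2r$, $\|u\|\le r$. Hence the difference $e$ of two such states, driven by the same input, satisfies
$$|e^2|\le|e^1|\quad\Longrightarrow\quad|(e^+)^2|\le\lambda|e^1|\le|(e^+)^1|,\qquad\lambda:=\tfrac12(\lambda_1+\lambda_2)>1. \tag{15}$$

Suppose that a certificate exists for $\rho=\theta^2$, with $\theta>0$ small. All constants implied below depend only on the plant. Let $(\mathcal R,\kappa)$ be the family of Corollary 1. It contains
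$$\mu_0=(1-\theta)\delta_{q_0}+\theta\delta_{q_0+e_0},$$
where $q_0=f(0,\kappa(\delta_0),0)$ and $e_0\in E_1$ is nonzero and sufficiently small. It also contains the unperturbed successors $\mu_k=(1-\theta)\delta_{q_k}+\theta\delta_{q_k+e_k}$ under $u_k=\kappa(\mu_k)$ and $d=0$. Consequently,
$$q_k+\theta e_k=O(\theta^2),\qquad u_k=O(\theta^2)\qquad\forall k. \tag{16}$$

Since $\|e_k\|\le\Theta$, we have $q_k=O(\theta)$. Therefore $|q_{k+1}^1|\ge\lambda_1|q_k^1|-c\theta^2$ for a constant $c$. The sequence $q_k$ is bounded, which forces $|q_k^1|\le c\theta^2/(\lambda_1-1)$ for all $k$. By (16), $e_k^1=O(\theta)$ uniformly in $k$.

For small $\theta$, it follows that $|q_k|\le r$, $|e_k^1|\le r$ and $\|u_k\|\le r$ for all $k$. Since $e_0\in E_1$, induction with (15) gives $|e_k^2|\le|e_k^1|$ and $|e_k^1|\ge\lambda^k|e_0|$. This contradicts $|e_k^1|\le r$.

(b) Let $G$ be a small open ball about $0$ in a norm for which $\Lambda$ is a contraction. Let $\mathcal U_0$ be the intersection of $\mathcal U$ with a sufficiently small closed ball about $0$. Lemma 2 applies, and $0\in K$. The members of its family satisfy
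$$\|\bar\mu\|\le\sup_{x\in G}\|x\|+\epsilon\Theta .$$
Choose $G$, $\mathcal U_0$ and $\epsilon$ small, and apply Corollary 1. $\square$

## 4. Analytical examples

### 4.1 Height regulation of an overdamped pendulum

Let $\vartheta$ be the angle of a pendulum from the upright position, and put $z=e^{i\vartheta}$, so that $\operatorname{Re}z$ is its height. In each period the pendulum follows $\dot\vartheta=\sin\vartheta$ for a time $t_s>0$ and is then rotated through an angle chosen by the controller. This gives
$$z^+=u\,\Phi(z),\qquad\Phi(z)=\frac{z-\omega}{1-\omega z},\qquad\omega=\tanh(t_s/2). \tag{17}$$
Both $\mathcal X$ and $\mathcal U$ are the unit circle in $\mathbb C\simeq\mathbb R^2$, and there is no disturbance. Any state can be reached from any other in one step.

For $\ell\in(-1,1)$, the specification is to start upright and stay above height $\ell$:
$$\mathcal X_0=\{1\},\qquad\mathcal Y=\{\operatorname{Re}z>\ell\}\times\mathbb C .$$

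**Proposition 1.** *For Koopman models valid on the whole circle, this specification can be certified by slicing for every $\ell\in(-1,1)$. It can be certified by projection if and only if $\ell<\tanh(t_s/2)$.*

**Proof.** The maps in (17) are injective, and $u=1/\Phi(z)$ sends every state to $1$. The specification is therefore recoverable, and Theorem 2 gives the first claim.

Suppose that a projected certificate exists with $\ell\ge\omega$. All members of the family in Corollary 1 have mean height at least some $\ell'\in(\omega,1]$. The family contains an ensemble $\frac12(\delta_z+\delta_{z'})$ with $z\ne z'$, together with all its unperturbed successors. For each of these,
$$|1-\omega z|\,|1-\omega z'|\le\tfrac12\big(|1-\omega z|^2+|1-\omega z'|^2\big)\le1+\omega^2-2\omega\ell'<1-\omega^2 .$$
Whatever the input,
$$|z^+-z'^+|=\frac{(1-\omega^2)\,|z-z'|}{|1-\omega z|\,|1-\omega z'|}.$$
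The distance thus grows by at least a fixed factor greater than one at every step. This is impossible on the circle.

Now let $\ell<\omega$, and choose $z_*$ with $\ell<\operatorname{Re}z_*<\omega$. The input $u_1=z_*/\Phi(z_*)$ fixes $z_*$, and
$$|\Phi'(z_*)|=\frac{1-\omega^2}{1+\omega^2-2\omega\operatorname{Re}z_*}<1 .$$
Hence there is an open arc $G\ni z_*$, of height at least some $\ell'>\ell$, whose closure is mapped into $G$ by $u_1$ and by a nearby input $u_2\ne u_1$.

A Möbius map of the circle that sends a proper closed arc into its interior has an attracting fixed point there, which attracts every point except a second fixed point. The two maps $u_1\Phi$ and $u_2\Phi$ have no common fixed point. So every state is steered into $G$ by repeating one of the two inputs.

Lemma 2, with $\mathcal U_0=\{u_1,u_2\}$, gives an invariant family whose mean height is at least $\ell'-2\epsilon$, which exceeds $\ell$ for small $\epsilon$. Add $\delta_1$ to this family with the input $z_*$, which sends $1$ to $z_*\in K$. Corollary 1 completes the proof. $\square$

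As $t_s\to0$, the best height that can be certified by projection tends to the horizontal. This holds for every dictionary, dimension and feedback, although the plant can be placed upright in one step.

### 4.2 A recoverable plant without a certificate

Injectivity cannot be dropped from Theorem 2. Let $\mathcal X=\{0,1,2\}$ and $\mathcal U=\{0,1\}$, with no disturbance, and let
$$f(x,0)=x,\qquad f(0,1)=f(1,1)=2,\qquad f(2,1)=0 .$$
The specification $\mathcal X_0=\{0\}$, $\mathcal Y=(-\frac12,\frac12)\times\mathbb R$ is recoverable, with $\Omega_0=\{0\}$, $\Omega_1=\{0,2\}$ and $\Omega_2=\mathcal X$.

A sliced certificate would give an $\eta$-invariant family that contains $\delta_0$ but neither $\delta_1$ nor $\delta_2$. Every member supported on $\{0,1\}$ must receive the input $0$, since the input $1$ sends it to $\delta_2$. Perturbations can then move mass up to $\eta$ from state $0$ to state $1$ at each step. After finitely many steps the family contains $\delta_1$, a contradiction.

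## 5. Conclusions

For Lipschitz plants on compact invariant domains, tubes of Koopman models with a convex error set and a positive margin were shown to be equivalent to robust control of an ensemble by one common input. For injective plants, sliced tubes certify exactly the recoverable specifications, and convex tubes suffice. Projected tubes must control the mean of the ensemble. This is harmless for uniformly convergent plants, but it rules out arbitrarily thin state and input tubes at smooth, exponentially unstable interior equilibria.

The sufficiency results concern existence. They give no useful bound on the lifted dimension, and they are not claimed for models with a constant matrix $A$. On domains that are not invariant, only the sufficient condition below is proved.

## Appendix A. Domains that are not invariant

In [3], the modeling domain is the constraint set, which the plant can leave. In that setting it is enough that each state can be forced either into $\Omega_0$ or out of the domain.

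Let $f:\mathbb R^n\times\mathcal U\times\mathcal D\to\mathbb R^n$ be continuous, injective in $x$, and Lipschitz in $x$ on bounded sets uniformly in $(u,d)$. Let $\mathcal X$ be compact, and let $\mathcal Y\subseteq\mathcal X\times\mathbb R^m$ be open. Fix a closed ball $\mathcal M$ that contains $x$ and all $f_a(x)$ whenever $\operatorname{dist}(x,\mathcal X)\le1$.

The lift $\Psi$ is now defined on $\mathcal M$. Condition (5) is required for $x\in\mathcal X$, and the slice in (8) is taken over $\mathcal M$. The sets $F_\eta(x,u)$ are taken in $\mathbb R^n$.

**Proposition 2.** *In this setting, suppose that the conditions for recoverability in Definition 1 hold, with the inclusion in (3) weakened to*
$$F_\eta(x,u)\cap\mathcal X\subseteq\Omega_{j-1}.$$
*Then some Koopman model has a compact convex tube that certifies the specification by slicing.*

**Proof.** Let $\Pi$ be the projection onto $\mathcal M$, and let $L$ be a Lipschitz constant of $f$ on $\mathcal M$. On $\mathcal M\times[0,1]$, define
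$$\tilde f_a(x,t)=\big(\Pi f_a(x),\ \min\{1,\,2t+\operatorname{dist}(x,\mathcal X)\}\big).$$
This plant satisfies Assumption 1 and agrees with $f$ on $\mathcal X\times\{0\}$. A point with last coordinate below $1$ has at most one preimage, because neither $\Pi$ nor the minimum is active at any of its preimages.

Choose $\theta\in(0,1/2)$ with $(2L+3)\theta\le\eta$, and put
$$\tilde\Omega_0=(\Omega_0\times[0,1])\cup(\mathcal M\times[\theta,1]),\qquad\tilde{\mathcal Y}=\{(x,t,u):(x,u)\in\mathcal Y\ \text{ or }\ t>\theta/2\}.$$
Condition (2) holds with margin $\theta$, using $\alpha(x)$ when $x\in\Omega_0$ and any input otherwise.

For $j=0,\dots,T$, let $\tilde\Omega_{j+1}$ be the union of three sets:

- the set $\tilde\Omega_0$;
- the points $(x,t)$ with $\operatorname{dist}(x,\mathcal X)\ge2\theta$;
- the points $(x,t)$ with $\|x-y\|\le2\theta$ for some $y\in\Omega_j$.

Then $\tilde\Omega_{T+1}=\mathcal M\times[0,1]$. Points of the first two sets can be sent into $\tilde\Omega_0$ with margin $\theta$.

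At a point of the third set, use the input assigned to $y$. A $\theta$-perturbed successor $(x',t')$ satisfies $\|x'-f_a(y)\|\le(2L+1)\theta$. If $j=0$, then $x'\in\Omega_0$. If $j\ge1$, then either $\operatorname{dist}(x',\mathcal X)\ge2\theta$, or a point of $\mathcal X$ nearest to $x'$ is within $(2L+3)\theta\le\eta$ of $f_a(y)$ and so lies in $\Omega_{j-1}$. In every case $(x',t')\in\tilde\Omega_j$.

Thus $(\mathcal X_0\times\{0\},\tilde{\mathcal Y})$ is recoverable for $\tilde f$. The proof of Theorem 2 needs unique preimages only on the closure of the complement of $\tilde\Omega_0$, where $t\le\theta<1$. It therefore yields a model with lift $\tilde\Psi$ and a compact convex tube that certifies by slicing. Taking $\Psi(x)=\tilde\Psi(x,0)$ proves the claim. $\square$
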